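# Exact Random Variate Generation from the Distribution Function Alone: One Mode, but Not Two

Claude

*Autonomous unpublished manuscript*

## Abstract — Zusammenfassung

We ask when a random variate with density $f$ can be generated exactly from finitely many values of its distribution function $F$, supplied by a black box. A stopping rule added to the usual search for the root of $F(X)=U$ achieves this for every unimodal density on the line, without knowledge of the mode or of any bound. For unimodal densities on $[0,1]$ bounded by $B$, it uses at most $\log_2B+6$ values on average, which is optimal for the class up to an additive constant. For the monotone ones, $\log_2\log B+O(1)$ values suffice, which is asymptotically optimal. For the class of bimodal densities no exact algorithm exists, whatever its running time, even if the densities are analytic and uniformly close to $1$ on $[0,1]$. For classes on $R^d$ that are closed under countable mixtures, and with no limit on computation, an exact generator exists if and only if $F_n\to F$ within the class implies $\liminf f_n\ge f$ almost everywhere.

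*AMS Subject Classifications:* 65C10, 68Q17.

*Key words and phrases:* Random variate generation, inversion method, black box algorithms, unimodality, lower bounds, average time analysis.

**Exakte Erzeugung von Zufallsvariablen allein aus der Verteilungsfunktion.** Endlich viele Werte der Verteilungsfunktion genügen, um Zufallsvariablen mit einer beliebigen unimodalen Dichte auf der reellen Achse exakt zu erzeugen, auch wenn der Modus unbekannt ist. Für die Klasse der bimodalen Dichten gibt es kein solches Verfahren. Für Klassen, die unter abzählbaren Mischungen abgeschlossen sind, wird eine notwendige und hinreichende Bedingung angegeben.

## 1. Introduction

This paper is about generating a random variate $X$ with density $f$ when we have only a subprogram that returns $F(x)$. One can solve $F(X)=U$ numerically, with $U$ uniform on $[0,1]$, but a solver that is stopped after finitely many steps generally returns the wrong distribution. This led Devroye (1984) to the inversion/rejection method. That method is exact, but it needs $f$ as well as $F$, and for a unimodal density it needs the mode. We ask whether the density is really needed. There are three answers.

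- (i) *One mode.* Neither $f$ nor the mode is needed (theorem 1). On the bounded unimodal and monotone classes on $[0,1]$, access to $f$ would not even improve the leading term of the worst-case average number of evaluations (theorems 2–4).
- (ii) *Two modes.* No algorithm that uses only $F$ is exact for all bimodal densities. An exact algorithm must, for some of them, evaluate $f$ at the very point that it returns, with probability arbitrarily close to one (theorem 5).
- (iii) *General classes.* For every class on $R^d$ that is closed under countable mixtures, we find the exact fraction of the probability mass that can be generated from $F$ in the worst case (theorem 6).

Our algorithms work with real numbers and take constant time per arithmetic operation, comparison, $\log$ or $\exp$. In the lower bounds and in theorem 6 we allow much more. A *generator* is any Borel rule which, from a random seed and the answers received so far, chooses the next query or stops with an output. Answers have infinite precision, and computation is free. A generator is *exact* for a class if, for each $f$ in the class, it stops with probability one and its output has density $f$. We write $N$ for the number of queries. Exactness does not require $E(N)<\infty$.

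For black box methods in general, see Devroye (1986) and Hörmann, Leydold and Derflinger (2004). Recent exact methods under shape constraints evaluate the density or the probability vector (Bringmann and Panagiotou, 2017; Chewi et al., 2022; Devroye, 2026), whereas numerical inversion settles for a prescribed error (Hörmann and Leydold, 2003). The impossibility results of Asmussen, Glynn and Thorisson (1992) and Keane and O'Brien (1994) concern algorithms fed with random observations, whose behaviour is automatically continuous in the input distribution. An algorithm that reads exact values of $F$ has no such continuity, and this is the difficulty in (ii) and (iii). We know of no earlier proof that exact generation from $F$ is impossible.

Several ingredients are classical. Removing rectangles from under a density goes back to Marsaglia (1961). Dyadic decompositions like those of section 3 were analysed by Han and Hoshi (1997) and Li and El Gamal (2018). Ibragimov (1956) observed that weak convergence of unimodal distributions forces convergence of their densities. Averaging over a random input is a standard device in information-based complexity (Traub, Wasilkowski and Woźniakowski, 1988).

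## 2. The Inversion/Peeling Method

A density is *unimodal* if every level set $S_y=\{x:f(x)>y\}$ is an interval. It may be unbounded. Let $J$ be an open interval, possibly the whole line, that carries all the mass.

A *search rule* cuts $J$ in two at some point, cuts both parts again, and so on. We require that, for each $x\in J$ that is not a cut point, the successive intervals containing $x$ shrink to $x$.

A search for the root of $F(X)=U$ discards one piece at each step, and the average of $f$ over that piece is known from $F$. Let $\lambda$ and $\rho$ be the largest averages among the pieces discarded on the left and on the right. By unimodality, $f\ge\min(\lambda,\rho)$ on the remaining interval. The rectangle of that height can therefore be peeled off and generated directly. We use the convention $0\cdot\infty=0$, and averages over unbounded pieces are $0$.

**Step 0:** [*Set-up.*] Generate $U$ uniformly on $[0,1]$. Set $(a,b)\leftarrow J$ and $c,\lambda,\rho\leftarrow0$. If $f$ is known to be nonincreasing on $J$, set $\lambda\leftarrow\infty$ instead (the *monotone version*).

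**Step 1:** [*Search.*] Let $m$ be the cut point of $(a,b)$. Evaluate $F(m)$, and set $p\leftarrow F(m)-F(a)-c(m-a)$.

If $U<p$, set $\rho\leftarrow\max\left(\rho,\frac{F(b)-F(m)}{b-m}\right)$ and $b\leftarrow m$.

Otherwise set $U\leftarrow U-p$, $\lambda\leftarrow\max\left(\lambda,\frac{F(m)-F(a)}{m-a}\right)$ and $a\leftarrow m$.

**Step 2:** [*Peeling.*] Set $D\leftarrow\min(\lambda,\rho)-c$.

If $U<D(b-a)$, exit with $X\leftarrow a+U/D$.

Otherwise set $U\leftarrow U-D(b-a)$ and $c\leftarrow c+D$, and go to 1.

The values $F(a)$ and $F(b)$ start at $0$ and $1$ and are carried along, so each pass costs one evaluation. Only one uniform random variate is used. Without step 2 we have the ordinary search, which never ends.

The value of $\min(\lambda,\rho)$ after $k$ passes depends only on the interval reached. Let $c_k(x)$ be this value for the $k$-th interval containing $x$. Thus $0=c_0\le c_1\le\cdots$. Put $K_y(x)=\min\{k:c_k(x)>y\}$.

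**Theorem 1:** *Let $f$ be unimodal, and nonincreasing on $J$ if the monotone version is used. For every search rule, the algorithm stops with probability one, $X$ has density $f$, and*
$$E(N)=\int_0^\infty\int_{S_y}K_y(x)\,dx\,dy.\tag{1}$$

*Proof:* Write $c(I)$ for the value of $\min(\lambda,\rho)$ attached to an interval $I$ of the search. If $c(I)>y\geq 0$, then $S_y$ has points on both sides of $I$, and so contains $I$. In the monotone version a point on the right is enough. Hence $f\ge c(I)$ on $I$, and
$$r(I)=\int_I(f-c(I))\ge0.$$
If $I$ is cut into $I_0$ and $I_1$, then
$$r(I)=\sum_{i=0}^1\Big((c(I_i)-c(I))\,|I_i|+r(I_i)\Big).$$

We claim that, on the event that step 1 is entered with interval $I$, the sub-distribution of $U$ is Lebesgue measure on $[0,r(I))$. This holds for $I=J$. Steps 1 and 2 divide $[0,r(I))$ into four consecutive parts, with the four lengths in the last display, and translate each part to the origin. This proves the claim by induction. It also shows that the algorithm exits at $I_i$ with probability $(c(I_i)-c(I))|I_i|$, and that $X$ is then uniform on $I_i$. Summing over the first $k$ passes gives
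$$P(N\le k,\ X\in A)=\int_Ac_k.\tag{2}$$

Let $y>0$, and let $x$ be an interior point of $S_y$ that is not a cut point. The intervals containing $x$ eventually lie in $S_y$. Since they shrink to $x$, a further piece is later discarded on each side. Both pieces have averages above $y$, so $c_k(x)>y$ for large $k$. Taking all rational $y$, we get $c_k\uparrow f$ almost everywhere. The first two assertions now follow from (2). Finally,
$$E(N)=\sum_{k\ge0}\int(f-c_k)=\int_0^\infty\int_{S_y}\#\{k\ge0:c_k(x)\le y\}\,dx\,dy,$$
which is (1). ∎

## 3. Average Time

Our search rules have two stages. The first finds the cell of a fixed partition that contains $x$, using $n(x)$ cuts. The second halves that cell repeatedly. All cut points can be computed in constant time, so the running time is proportional to $N$.

For $x\in S_y$, let $d_y(x)$ be the number of halvings after which the interval containing $x$ first lies in $S_y$. For a uniform point of that interval, the subsequent moves to the left and right are fair coin tosses. On average, three tosses show both outcomes, and two show a prescribed one. Thus (1) gives
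$$E(N)\le E(n(X))+\int_0^\infty\int_{S_y}d_y(x)\,dx\,dy+3,\tag{3}$$
and in the monotone version the final $3$ can be replaced by $2$.

We also use the fact that a positive integer $i$ can be located with $2\lfloor\log_2i\rfloor+1$ comparisons, by doubling followed by binary search (Bentley and Yao, 1976).

### 3.1. Unimodal Densities with Unknown Mode

Let $\ell(y)$ be the length of $S_y$, so that $\int_0^\infty\ell=1$, and define
$$\Lambda(f)=\int_0^\infty\ell(y)\log_2^+\frac1{\ell(y)}\,dy.$$

**Theorem 2:** *Let $f$ be unimodal.*

*(i) If $f$ is supported on $[0,1]$, plain bisection gives $E(N)\le\Lambda(f)+6$. If also $f\le B$, then $E(N)\le\log_2B+6$. The algorithm does not use $B$.*

*(ii) On the whole line, a single search rule gives $E(N)\le2E(\log_2(1+|X|))+\Lambda(f)+8$.*

*Proof:* Take cells of length one. In (i), $n(x)=0$. In (ii), cut at $0$ and then locate the index of the cell, counted away from the origin. This gives $n(x)\le2+2\log_2(1+|x|)$.

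If $d_y(x)>k$, the interval of length $2^{-k}$ containing $x$ contains an endpoint of $S_y$. Therefore, with $\ell=\ell(y)$,
$$\int_{S_y}d_y\le\sum_{k\ge0}\min(\ell,2^{1-k})\le\ell\Big(3+\log_2^+\frac1\ell\Big).$$
The last inequality is clear for $\ell>1$. For $0<\ell\le1$, put $u=\log_2(2/\ell)$ and $\theta=\lceil u\rceil-u$. The sum equals $\ell(u+\theta+2^{1-\theta})$, and by convexity
$$\theta+2^{1-\theta}\le2,\qquad0\le\theta\le1.\tag{4}$$
Now apply (3). If $f\le B$ on $[0,1]$, then $\ell\le1$ and $\ell$ is a density on $[0,B]$. Jensen's inequality then gives $\Lambda(f)\le\log_2B$. ∎

**Remark 1:** [*Comparison with inversion/rejection.*]

For nonincreasing $f$ on $[0,1]$, Devroye (1984) measures the difficulty by $H(f)=\int f(x)\log(1/x)\,dx$. Integration over level sets gives $\Lambda(f)=(H(f)-1)/\log2$. His halving algorithm takes $H(f)/\log2+O(1)$ evaluations. Theorem 2 matches this without the density and without the mode.

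### 3.2. Monotone Densities

**Theorem 3:** *Let $f$ be a nonincreasing density on $(0,\infty)$, and use the monotone version.*

*(i) Put $\mu=E(\log_2(1+|\log_2X|))$. A single search rule gives*
$$E(N)\le\mu+2\log_2(1+\mu)+5.$$
*For $f$ supported on $[0,1]$ we have $\mu\le\log_2(1+H(f)/\log2)$.*

*(ii) If $f$ is supported on $[0,1]$ and bounded by a known $B$, and $L=\lceil\log_2B\rceil$, there is a search rule with $E(N)\le\lceil\log_2(L+1)\rceil+5$.*

*Proof:* For (i), take the cells $(2^j,2^{j+1})$, $j$ integer. Cut first at $1$. Number the cells on either side $i=1,2,\dots$ away from $1$, so that $i\le1+|\log_2x|$. Locate $1+\lfloor\log_2i\rfloor$ by doubling and binary search, and then $i$ by binary search. This gives
$$n(x)\le2+\log_2i+2\log_2(1+\log_2i).$$
By Jensen's inequality, $E(n(X))\le2+\mu+2\log_2(1+\mu)$.

Let $S_y$ have endpoints $0$ and $t$, where $s\le t<2s$ and $s$ is a power of $2$. The set $\{x\in S_y:d_y(x)>k\}$ has length $t-s$ for $k=0$, and at most $s2^{-k}$ for $k\ge1$. Hence $\int_{S_y}d_y\le t=\ell(y)$. The double integral in (3) is thus at most $1$, which gives the bound on $E(N)$. The bound on $\mu$ is again Jensen's inequality.

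For (ii), take the cell $(0,2^{-L})$ and the $L$ cells of the previous kind between $2^{-L}$ and $1$, and use binary search. The only new case is $t<2^{-L}$, where $\int_{S_y}d_y\le2^{1-L}$. Such levels add at most $B2^{1-L}\le2$ to (3). ∎

The best rate obtained in Devroye (1984) for case (ii) is $\log B/\log\log B$. The improvement in order comes from the faster search, which could also be used there. What peeling adds is that the density is no longer needed, at the price of a bounded number of extra steps.

**Example 1:**

The density $1/((x+e)\log^2(x+e))$, $x>0$, gives Devroye's doubling algorithm an infinite average time. It is bounded and satisfies $P(X>x)=1/\log(x+e)$. Hence $\mu<\infty$, and theorem 3 gives a finite average time.

### 3.3. Lower Bounds

**Theorem 4:** *Consider generators that may depend on $B\ge1$, and that receive both $f(x)$ and $F(x)$ from each query.*

*(i) If a generator is exact for the unimodal densities on $[0,1]$ bounded by $B$, then $E(N)\ge\log_2B-3$ for one of them.*

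*(ii) If it is exact for the nonincreasing densities on $[0,1]$ bounded by $B$, then for one of them*
$$E(N)\ge\log_2\log B-\log_2\log\log B-O(1)\qquad(B\to\infty).$$

*Proof:* Suppose that we have densities $f_1,\dots,f_n$ and disjoint intervals $J_1,\dots,J_n$ with $\int_{J_i}f_i\ge1-\eta$. Suppose also that, for $x\notin J_i$, the pair $(f_i(x),F_i(x))$ depends on $i$ only through the side of $J_i$ on which $x$ lies.

Choose $i$ uniformly, fix the seed, and regard the output as one last query. Until a query falls in $J_i$, the run follows a path in a binary tree that does not depend on $i$. The first $k+1$ levels of this tree contain fewer than $2^{k+1}$ points, and each point lies in at most one $J_i$. Averaging over the seed and using exactness, we get $P(N\le k)\le\eta+2^{k+1}/n$. With $K=\lfloor\log_2n\rfloor$, inequality (4) yields
$$E(N)\ge\sum_{k=0}^{K-1}P(N>k)\ge(1-\eta)K-\frac{2^{K+1}}n\ge(1-\eta)\log_2n-2.\tag{5}$$

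For (i), take $n=\lfloor B\rfloor$ and $\eta=0$, and let $f_i$ be uniform on $J_i=[(i-1)/n,i/n)$.

For (ii), put $b=\log B$, $r=1+(1+b)^2$, $n=\lfloor b/\log r\rfloor$, and
$$J_i=[r^{-i},r^{1-i}),\qquad\psi(x)=\frac{\min(r^n,1/x)}{r-1}.$$
Then $\psi\le B$ and $\int_0^1\psi=(1+n\log r)/(r-1)\le1/(1+b)$. Let $f_i$ equal $\psi$ on $[0,r^{-i})$, vanish to the right of $J_i$, and take on $J_i$ the constant value that makes it a density. This constant is at most $1/|J_i|=\psi(r^{-i})$, so $f_i$ is nonincreasing. Apply (5) with $\eta=1/(1+b)$, noting that $n\sim b/(2\log b)$. ∎

Since $H(f)\le1+\log B$ for these densities, theorems 3 and 4 also settle the class of nonincreasing densities on $[0,1]$ with $H(f)\le h$. The best worst-case value of $E(N)$ there is $(1+o(1))\log_2h$ as $h\to\infty$, with or without access to $f$. We have not determined the lower order terms for the monotone classes.

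## 4. Bimodal Densities

A second mode permits a narrow valley, which can lie anywhere and hardly changes $F$. An exact generator must return points in the valley less often, so it has to notice the valley. It is tempting to conclude at once that this is impossible. The next example shows that infinite precision can defeat such reasoning.

**Example 2:** [*Polynomial densities.*]

Polynomial densities on $[0,1]$ of unknown degree can have arbitrarily narrow valleys. Yet they can be generated from $F$. Evaluate $F$ at independent uniform points, and stop when the interpolating polynomial of the earlier values predicts the new one. A wrong polynomial does so with probability zero. Thus $F$ is identified completely after finitely many queries.

### 4.1. Hiding a Perturbation

We will hide the valley behind infinitely many random parameters. Let $\Theta$ be the set of possible queries, a Borel subset of a Euclidean space. An *oracle* is a real Borel function on $\Theta$. The *transcript* of a run is its list of queries and answers. We assume that the rules of a generator are defined for all real answers, extending them arbitrarily if necessary.

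The first lemma says that a perturbation of the oracle can be traded for a volume-preserving change of the parameters, even when the queries are adaptive.

**Lemma 1:** *Let $V$ be a finite-dimensional Euclidean space, let $G$ and $h$ be oracles, and let $\varphi:\Theta\to V$ be Borel. Consider a deterministic Borel rule that makes $n$ queries. For $\xi\in V$, let $\tau(\xi)$ and $\tau^h(\xi)$ be its transcripts for the oracles $G+\langle\varphi,\xi\rangle$ and $G+\langle\varphi,\xi\rangle+h$.*

*Call a transcript $\tau$ with queries $\theta_1,\dots,\theta_n$ solvable if the system*
$$\langle\varphi(\theta_i),v\rangle=h(\theta_i),\qquad1\le i\le n,\tag{6}$$
*has a solution, and let $v(\tau)$ be the solution of least norm. If $\Psi\ge0$ is Borel and vanishes on unsolvable transcripts, then*
$$\int_V\Psi(\xi,\tau^h(\xi))\,d\xi=\int_V\Psi\big(\xi-v(\tau(\xi)),\tau(\xi)\big)\,d\xi.\tag{7}$$

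*Proof:* We use induction on $n$. For $n=0$ we have $v=0$. Let $n\ge1$, and note that $\theta_1$ does not depend on the oracle.

Suppose that $\varphi(\theta_1)=0$. If $h(\theta_1)\ne0$, both sides of (7) vanish. Otherwise the first answer is $G(\theta_1)$ on both sides, and the induction hypothesis applies to the remaining queries.

Suppose that $\varphi(\theta_1)\ne0$. Put $e=\varphi(\theta_1)/|\varphi(\theta_1)|$ and $s=h(\theta_1)/|\varphi(\theta_1)|$. Write $\xi=(t-s)e+\xi'$ on the left of (7), and $\xi=te+\xi'$ on the right, with $\xi'\in e^\perp$. On both sides the first answer is $G(\theta_1)+t|\varphi(\theta_1)|$. For fixed $t$, the remaining queries are therefore made by the same rule. They are put to the oracles
$$\tilde G+\langle\tilde\varphi,\xi'\rangle+\tilde h\qquad\text{and}\qquad\tilde G+\langle\tilde\varphi,\xi'\rangle$$
respectively, where $\tilde\varphi$ is the projection of $\varphi$ on $e^\perp$, $\tilde G=G+t\langle\varphi,e\rangle$, and $\tilde h=h-s\langle\varphi,e\rangle$.

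The solutions of (6) are the vectors $se+v'$, where $v'\in e^\perp$ satisfies $\langle\tilde\varphi(\theta_i),v'\rangle=\tilde h(\theta_i)$ for $i\ge2$. The solutions of least norm correspond. Thus the first argument of $\Psi$ is $(t-s)e+\xi'$ on the left and $(t-s)e+\xi'-v'$ on the right. Apply the induction hypothesis in $e^\perp$, and integrate over $t$. ∎

Now let $G,\varphi_1,\varphi_2,\dots$ be oracles with $\sum_j|\varphi_j(\theta)|<\infty$ for each $\theta$. Put
$$G_\xi=G+\sum_j\xi_j\varphi_j,$$
where the $\xi_j$ are uniform on $[-1,1]$, and independent of each other and of the seed. Call an oracle $h$ *absorbable* if on each finite subset of $\Theta$ it agrees with a finite linear combination of the $\varphi_j$.

Fix a generator. Let $X$ and $Q$ be its output and its set of queries for the oracle $G_\xi$, and let $X^h$ be its output for $G_\xi+h$. An event such as $X\in A$ includes the requirement that the run stops.

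**Lemma 2:** *There is a random variable $R$, almost surely positive when the run on $G_\xi$ stops, such that for every absorbable $h$ and every Borel set $A$,*
$$P(X^h\in A)\ge P\Big(X\in A,\ \max_Q|h|<R\Big).\tag{8}$$

*Proof:* For a finite transcript $\tau$ with query set $Q$, let $m(\tau)$ be the least $m\ge1$ such that the restrictions of $\varphi_1,\dots,\varphi_m$ to $Q$ span the restrictions of all the $\varphi_j$. With $\varphi=(\varphi_1,\dots,\varphi_{m(\tau)})$, the system (6) is solvable for every absorbable $h$. Moreover,
$$|v(\tau)|\le\Gamma(\tau)\max_Q|h|,$$
where $\Gamma(\tau)<\infty$ is the norm of the pseudo-inverse of the matrix of (6), from the maximum norm to the Euclidean norm. Both $m$ and $\Gamma$ are Borel, and neither depends on $h$. For the transcript $\tau$ of the run on $G_\xi$, define
$$R=\frac{\min_{j\le m(\tau)}(1-|\xi_j|)}{1+\Gamma(\tau)}.$$

Fix integers $m$ and $n$, the seed, and the $\xi_j$ with $j>m$. Apply lemma 1 in $R^m$ to the first $n$ queries, padding shorter runs with dummy queries. Let $\Psi(\xi,\tau)$ be the indicator that $\xi\in[-1,1]^m$, that $m(\tau)=m$, and that the generator stops after exactly $n$ queries with an output in $A$.

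If $\xi\in[-1,1]^m$, $m(\tau)=m$ and $\max_Q|h|<R$, then $\xi-v(\tau)\in[-1,1]^m$. Divide (7) by $2^m$ and average over the variables that were fixed. We obtain (8) with each event restricted to runs that have length $n$ and $m(\tau)=m$. On either side these restricted events are disjoint, so summing over $m$ and $n$ gives (8). ∎

There is no error term in (8), and the same $R$ serves for all $h$. We may therefore add up the inequalities for many small sets $A$, each with its own valley.

### 4.2. The Density Must Be Evaluated

For $0<\varepsilon\le1$, let $\mathcal B_\varepsilon$ be the class of densities $f$ on $[0,1]$ such that

- (a) $f$ is the restriction of an entire function;
- (b) $|f-1|\le\varepsilon$ on $[0,1]$;
- (c) $f'$ has at most two zeros in $[0,1]$.

These densities have at most three monotone pieces, and hence at most two modes, endpoints included.

**Theorem 5:** *No generator that evaluates only $F$ is exact for $\mathcal B_\varepsilon$. More precisely, if a generator may evaluate both $F$ and $f$ and is exact for $\mathcal B_\varepsilon$, then*
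$$\sup_{f\in\mathcal B_\varepsilon}P(f\text{ is evaluated at the point returned})\ge\varepsilon.$$
*The constant $\varepsilon$ is best possible.*

*Proof:* Queries outside $[0,1]$ give no information. We take $\Theta=[0,1]\times\{0,1\}$, and identify a smooth function on $[0,1]$ with the oracle that returns its value or its derivative, according to the second coordinate. Fix $0<\eta<\varepsilon/2$ and put $\delta=\varepsilon-2\eta$.

We first construct the background. Let
$$G(x)=x+\eta(x^2-x),\qquad\varphi_j(x)=a_jx^j(1-x),\quad j\ge1.$$
Choose $a_j>0$ so small that $\sum_ja_jr^j<\infty$ for all $r>0$, and
$$\sum_j\max_{[0,1]}|\varphi_j^{(i)}|\le\eta,\qquad i=1,2,3,4.$$
Then $g_\xi=G_\xi'$ is an entire function and a density on $[0,1]$, and there
$$|g_\xi-1|\le2\eta,\qquad g_\xi'\ge\eta,\qquad|g_\xi''|\le\eta,\qquad|g_\xi'''|\le\eta.$$
In particular $g_\xi\in\mathcal B_\varepsilon$ and $|(\log g_\xi')''|\le2$.

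Next we construct the valleys. For $z\in[0,1]$ and $0<w\le1$, define $h=h_{z,w}$ by $h(0)=0$ and
$$h'(x)=\delta\big(\kappa-e^{-(x-z)^2/w^2}\big),\qquad\kappa=\int_0^1e^{-(x-z)^2/w^2}dx\le\min(1,\sqrt\pi\,w).$$
Then $h(1)=0$ and $|h|\le\sqrt\pi\,w$. The $\varphi_j$ span the polynomials that vanish at $0$ and $1$, so $h$ is absorbable by Hermite interpolation.

We claim that $g_\xi+h'\in\mathcal B_\varepsilon$. It integrates to one, and (a) and (b) are clear. Its derivative is
$$g_\xi'(x)+\frac{2\delta(x-z)}{w^2}e^{-(x-z)^2/w^2}.$$
This is positive for $x\ge z$. For $x<z$ it vanishes exactly at the zeros of
$$\log\frac{2\delta(z-x)}{w^2}-\frac{(x-z)^2}{w^2}-\log g_\xi'(x).$$
The second derivative of this function is at most $-(z-x)^{-2}-2w^{-2}+2<0$. It therefore has at most two zeros, which proves (c).

Fix $\alpha>0$. Divide $[0,1]$ into $k$ equal intervals $A_i$ with centres $z_i$. Put $w=1/(2\alpha k)$, with $k$ large enough that $w\le1$, and let $h_i=h_{z_i,w}$. On $A_i$ we have $|x-z_i|\le\alpha w$. By exactness, and because $E(g_\xi)=G'$,
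$$P(X^{h_i}\in A_i)=\int_{A_i}(G'+h_i')\le\int_{A_i}G'+\frac\delta k\big(\sqrt\pi\,w-e^{-\alpha^2}\big).$$
Let $I$ be the index with $X\in A_I$. Applying lemma 2 to each pair $(h_i,A_i)$ and summing, we get
$$P\Big(\max_Q|h_I|<R\Big)\le1+\delta\big(\sqrt\pi\,w-e^{-\alpha^2}\big).\tag{9}$$

Let $k\to\infty$. The variables $X$, $Q$ and $R$ do not depend on $k$. At a query for $F$, the oracle $h_I$ is at most $\sqrt\pi\,w$ in absolute value. At a query for $f$ at a point $x\ne X$, its value $h_I'(x)$ also tends to $0$, since $z_I\to X$ and $w\to0$. Hence, whenever $f$ is not evaluated at $X$, the event in (9) almost surely holds for all large $k$. By Fatou's lemma,
$$P(f\text{ is not evaluated at }X)\le1-\delta e^{-\alpha^2}.$$
The left side is an average over the densities $g_\xi$. The supremum in the theorem is thus at least $(\varepsilon-2\eta)e^{-\alpha^2}$, and we let $\alpha,\eta\downarrow0$.

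To attain the bound, return a uniform random variate with probability $1-\varepsilon$. Otherwise use rejection for the density $(f-1+\varepsilon)/\varepsilon$, which is bounded by $2$. ∎

**Remark 2:** [*Accuracy versus exactness.*]

Every $f\in\mathcal B_\varepsilon$ has variation at most $6\varepsilon$ on $[0,1]$. Hence $k$ steps of ordinary bisection, followed by a uniform choice in the last interval, give a total variation error of at most $3\varepsilon2^{-k}$. The error can thus be made exponentially small uniformly over the class, but no random stopping rule or other correction can make it zero.

**Remark 3:** [*Known valleys.*]

If we are given finitely many points that split $f$ into unimodal pieces, composition and theorem 1 give an exact generator from $F$. The obstruction in theorem 5 is the unknown position of the valley.

## 5. General Classes of Densities

Let $\mathcal F$ be a class of densities on $R^d$, and let queries return the joint distribution function. Define
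$$\Delta(\mathcal F)=\sup\int\Big(f-\liminf_{n\to\infty}f_n\Big)_+,$$
where the supremum is over all $f,f_1,f_2,\dots\in\mathcal F$ with $F_n\to F$ pointwise.

We now let a generator *fail*, by giving up or by running forever. Call it *safe* for $\mathcal F$ if $P(X\in A)\le\int_Af$ for every $f\in\mathcal F$ and every Borel set $A$. An exact generator is a safe one that fails with probability zero.

**Theorem 6:** *Consider generators that evaluate only $F$.*

*(i) Every class $\mathcal F$ has a safe generator whose probability of failure is at most $\Delta(\mathcal F)$ for each $f\in\mathcal F$.*

*(ii) If $\mathcal F$ is closed under countable mixtures, then for every safe generator the supremum over $\mathcal F$ of the probability of failure is at least $\Delta(\mathcal F)$.*

*In particular, a class closed under countable mixtures has an exact generator if and only if $F_n\to F$ within the class implies $\liminf f_n\ge f$ almost everywhere.*

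*Proof:* (i) A *test* is a finite list of inequalities $r_i<F(x_i)<s_i$ in which all data are rational. Enumerate as $\beta_1,\beta_2,\dots$ the tests passed by at least one member of $\mathcal F$. Let $q_\beta$ be the essential infimum of the members that pass $\beta$. As usual, it equals almost everywhere the pointwise infimum of a countable subfamily.

For the input $f$, put $L_0=0$. Put $L_k=\max(L_{k-1},q_{\beta_k})$ if $F$ passes $\beta_k$, and $L_k=L_{k-1}$ otherwise. Each $L_k$ is determined by finitely many queries, and $L_k\uparrow L\le f$ almost everywhere.

Generate a uniform $U$, find the first $k$ with $\int L_k>U$, and return a random variate with density proportional to $L_k-L_{k-1}$. Only countably many such densities can occur, so this rule is Borel. The output has sub-density $L$. The generator is therefore safe, and it fails with probability $\int(f-L)$.

To bound this probability, choose tests $\gamma_k$ passed by $F$ that fix its values at the first $k$ rational points of $R^d$ to within $1/k$. For each $k$, choose finitely many members of $\mathcal F$ that pass $\gamma_k$ and whose minimum $M_k$ satisfies $\int(M_k-q_{\gamma_k})\le2^{-k}$. List these finite families one after another as $f_1,f_2,\dots$.

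Then $F_n\to F$ at all rational points, and hence everywhere, because $F$ is continuous. Also $M_k-q_{\gamma_k}\to0$ almost everywhere, and $q_{\gamma_k}\le L$. Thus $\liminf f_n\le L$ almost everywhere, and $\int(f-L)\le\Delta(\mathcal F)$.

(ii) Take $f,f_n\in\mathcal F$ with $F_n\to F$, and fix $0<t<1$. Put
$$\varphi_j=t2^{-j-1}(F_j-F),\qquad G=F+\sum_j\varphi_j,\qquad h_n=(1-t)(F_n-F).$$
Both $G_\xi$ and $G_\xi+h_n$ are countable mixtures of $F,F_1,F_2,\dots$, so their densities belong to $\mathcal F$. Each $h_n$ is a multiple of $\varphi_n$, and is thus absorbable.

Let $g$ be the density of $G$. By safety, the output $X$ of the run on the random oracle $G_\xi$ has a sub-density $u\le g$. Let $u_M$ be its sub-density on the event that $\max_Q|h_n|<R$ for all $n\ge M$. Since $h_n\to0$ pointwise and $Q$ is finite, $u_M\uparrow u$ almost everywhere. For $n\ge M$, lemma 2 and safety give
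$$\int_Au_M\le P(X^{h_n}\in A)\le\int_A\big(g+(1-t)(f_n-f)\big)$$
for all $A$. Hence $u_M\le g+(1-t)(f_n-f)$ almost everywhere. Let $n\to\infty$ and then $M\to\infty$, and combine the result with $u\le g$:
$$u\le g-(1-t)\big(f-\liminf f_n\big)_+.$$
The probability of failure, averaged over $\xi$, is $1-\int u$. It is therefore at least $(1-t)\int(f-\liminf f_n)_+$. Let $t\downarrow0$, and take the supremum over $f$ and $(f_n)$. ∎

Part (i) is an existence statement. It treats the functions $q_\beta$, which depend only on the class, as known, and it gives no bound on the time.

**Example 3:** [*Multivariate unimodality.*]

Theorem 6 separates the usual notions of unimodality in $R^d$ (see Dharmadhikari and Joag-Dev, 1988).

For densities with *convex level sets*, $\Delta=0$. Indeed, let $x$ be interior to $S_y$. Choose $d+1$ small cubes in $S_y$ such that any selection of one point from each has $x$ in its convex hull. For large $n$, the average of $f_n$ over each cube exceeds $y$, and so $f_n(x)>y$. The claim follows because boundaries of convex sets have measure zero. Thus an exact generator exists, even when the mode is unknown.

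For densities on the positive orthant that are *nonincreasing in each coordinate*, $\Delta=0$ as well. Here $f_n(x)$ is at least the average of $f_n$ over $x+[0,s]^d$. Let $n\to\infty$, and then $s\downarrow0$ using Lebesgue's differentiation theorem.

The *star unimodal* densities in the plane, which are nonincreasing along each ray from the origin, behave differently. This class is closed under countable mixtures. Let $f$ be uniform on the unit disc. For $k=2,3,\dots$, divide the disc into $k$ equal sectors, and list the $k$ uniform densities obtained by removing one sector. Then $F_n\to F$ and $\liminf f_n=0$ almost everywhere, so $\Delta=1$. No exact generator exists, although the mode is known.

**Remark 4:** [*Finite mixtures are not enough.*]

The polynomial densities of example 2 form a convex class with an exact generator. Yet $\Delta=1$ for this class. To see this, list the densities proportional to $1-(1-(x-i/k)^2)^k$ for $0\le i\le k$ and $k=1,2,\dots$. They converge weakly to the uniform density, and their lower limit is $0$. Thus countable mixtures cannot be replaced by finite ones in theorem 6(ii).
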